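# Parametric LTL with Costs: A Fixed Clock Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Parametric LTL with costs (cPLTL), variables bound the cost accumulated within the scope of a temporal operator. For well-formed formulas and finite graphs with one cost function, Zimmermann proved that model checking is PSpace-complete and that solving games is 2ExpTime-complete. His proof uses one construction for each problem, and in both an auxiliary coloring of the trace has to be chosen.

We give a simpler proof of both theorems, including the computation of strategies and the upper bounds on the variables. The coloring can be fixed in advance by a counter that ticks at regular intervals. One pigeonhole argument shows this for both problems, which then become ordinary Büchi emptiness and an ordinary parity game.

## 1 Introduction

Linear Temporal Logic (LTL) can demand that something happens, but not that it happens within a uniform bound. Alur et al. [1] therefore added operators with variable bounds, as in $\mathbf G(q\to\mathbf F_{\le x}\,p)$, and asked whether a system satisfies a formula for some value of the variables. Kupferman, Piterman, and Vardi [7] approached such questions with their alternating-color technique: cut the trace into colored blocks and read "within $x$ steps" as "in this block or the next". The technique was later applied to games on graphs [14], to dynamic logic [4], and to delay games [6].

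Zimmermann [15, 16] introduced cPLTL, where the variables bound cost rather than time, and showed that its model checking and game problems have the same complexity as those of LTL. His proof, the simplest one we know of, follows [7] and has two separate parts.

- For model checking, the coloring is guessed. This leads to pumpable paths in colored Büchi graphs, a lemma that such paths can be taken short and ultimately periodic, and a dedicated algorithm to find them.
- For games, Player 0 chooses the coloring. This requires extra moves in the arena, a "blinking" semantics that skips them, a formula that forces color changes, and an analysis of finite-state strategies.

**Our contribution:** We prove both theorems, for well-formed formulas and finite graphs with one cost function, without any of these devices.

First, we let a counter end each block once it contains $N$ steps of non-zero cost, for an explicit $N$. Nobody chooses a coloring.

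Second, we show that this one $N$ works however large the valuation is for which Player 0 wins (Lemma 3). She applies her strategy to an imagined play, whose current block she keeps exchanging for the most expensive equivalent one. There are only $N$ equivalence classes, so the imagined block is expensive enough by the time the real one ends.

Third, we obtain both complexity results, and both upper bounds on valuations, by running textbook algorithms on the product of the graph, an automaton, and the counter.

Several ingredients come from earlier work. Lemma 1 is the relativization lemma of [7], adapted to costs in [15]; we reprove it with ticks in place of color changes. Clocks with ticks were used for cost functions on finite words by Colcombet et al. [3]. Bounding the variables by pumping and then counting up to the bound is the approach of [1] to model checking. The construction closest to ours is that of Tentrup et al. [12], who add a counter for block lengths to a parity automaton. There, Player 0 still chooses the colors, and the range of the counter is taken from [7]. Summarizing part of a run by its last state and largest priority is standard, see e.g. [6]. To our knowledge, the common reduction to a fixed clock and the proof of Lemma 3 are new.

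## 2 Parametric LTL with Costs

We use the setting of [15]. Formulas over a set $P$ of atomic propositions are generated by

$$\varphi ::= p \mid \neg p \mid \varphi\wedge\varphi \mid \varphi\vee\varphi \mid \mathbf X\varphi \mid \varphi\,\mathbf U\,\varphi \mid \varphi\,\mathbf R\,\varphi \mid \mathbf F_{\le z}\varphi \mid \mathbf G_{\le z}\varphi ,$$

where $p\in P$ and $z$ is a variable. The size $|\varphi|$ is the number of distinct subformulas. The variables of $\varphi$ that bound an $\mathbf F$ are its *$\mathbf F$-variables*, and those that bound a $\mathbf G$ are its *$\mathbf G$-variables*. As in [15], all formulas are *well-formed*: no variable is of both kinds.

A *cost-trace* is a sequence $w=w_0c_0w_1c_1\cdots$ with $w_n\subseteq P$ and $c_n\in\mathbb N$. A distinguished proposition $\kappa$ belongs to $w_{n+1}$ if and only if $c_n>0$. We call $n$ a *$\kappa$-position* if $\kappa\in w_n$. For $n\le m$, let $\mathrm{cst}(n,m)=c_n+\dots+c_{m-1}$. A *valuation* $\alpha$ maps variables to natural numbers. The LTL operators have their usual meaning, and

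- $(w,n,\alpha)\models\mathbf F_{\le z}\psi$ if $(w,m,\alpha)\models\psi$ for some $m\ge n$ with $\mathrm{cst}(n,m)\le\alpha(z)$,
- $(w,n,\alpha)\models\mathbf G_{\le z}\psi$ if $(w,m,\alpha)\models\psi$ for every $m\ge n$ with $\mathrm{cst}(n,m)\le\alpha(z)$.

We omit the position if it is $0$.

An *arena* $\mathcal A=(V,V_0,V_1,v_I,E,\ell,\mathrm{cst})$ is a finite directed graph $(V,E)$ without dead ends. Its vertices are partitioned between Players 0 and 1, and it has an initial vertex $v_I$, labels $\ell\colon V\to2^P$, and edge costs in $\mathbb N$ written in binary. An edge has positive cost if and only if its target is labeled by $\kappa$. A *play* is an infinite path from $v_I$. Its labels and costs form a cost-trace.

A *strategy* for Player 0 assigns a successor to every finite path that ends in $V_0$. It *wins $(\mathcal A,\varphi)$ with respect to $\alpha$* if $(w,\alpha)\models\varphi$ for the trace $w$ of every play consistent with it. We may assume that $P$ consists of $\kappa$ and the propositions in $\varphi$.

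A *parity automaton* has a state set $Q$, an initial state $q_I$, a non-empty set $\delta(q,a)$ of successors for every state $q$ and letter $a$, and a priority in $\{1,\dots,d\}$ for every state. A run is *accepting* if the largest priority it sees infinitely often is even, and *rejecting* otherwise. Büchi automata are the case $d=2$.

Apart from Savitch's theorem that NPSpace equals PSpace [10], we use only the following classical facts. None of them involves variables or costs.

- **(F1)** The words violating an LTL formula of size $s$ are recognized by a Büchi automaton whose states are strings of $O(s)$ bits and whose transitions and priorities can be checked in polynomial time [13].
- **(F2)** They are also recognized by a deterministic parity automaton with $2^{2^{O(s)}}$ states and $2^{O(s)}$ priorities, computable in doubly-exponential time [13, 8].
- **(F3)** The winner of a parity game with $n$ vertices and $d$ priorities, and a positional winning strategy, can be computed in time $n^{O(d)}$ [5].
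- **(F4)** LTL model checking is PSpace-hard [11], and solving LTL games is 2ExpTime-hard [9, 2].

## 3 The Fixed-Clock Technique

Let $t\notin P$ be a new proposition. Given a cost-trace $w$ and a set $T\subseteq\mathbb N$ of positions, called *ticks*, let $w^T$ be the word $w_0w_1\cdots$ with $t$ added at the ticks. The LTL formula $\mathrm{rel}(\varphi)$ is obtained from $\varphi$ by the following two rules, all other operators being kept:

$$\begin{aligned}
\mathrm{rel}(\mathbf F_{\le x}\psi)&=\neg t\,\mathbf U\,\big(\mathrm{rel}(\psi)\vee\mathbf X(\neg t\,\mathbf U\,\mathrm{rel}(\psi))\big),\\
\mathrm{rel}(\mathbf G_{\le y}\psi)&=\mathrm{rel}(\psi)\wedge\mathbf X\big(\kappa\,\mathbf R\,(\kappa\vee\mathrm{rel}(\psi))\big).
\end{aligned}$$

It has $O(|\varphi|)$ subformulas. At position $n$, the first formula says that $\mathrm{rel}(\psi)$ holds at some $m\ge n$ such that $[n,m)$ contains at most one tick. The second says that $\mathrm{rel}(\psi)$ holds at every $m\ge n$ with $\mathrm{cst}(n,m)=0$.

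**Lemma 1** (cp. [7, 15]). *Let $w$ be a cost-trace with $c_n\le W$ for all $n$, and let $T\subseteq\mathbb N$.*

1. *Let $(w,\alpha)\models\varphi$, and let $k>\alpha(x)$ for all $\mathbf F$-variables $x$. If at least $k$ $\kappa$-positions lie strictly between any two ticks, then $w^T\models\mathrm{rel}(\varphi)$.*
2. *Let $w^T\models\mathrm{rel}(\varphi)$. If every interval without ticks contains at most $N$ $\kappa$-positions, then $(w,\beta)\models\varphi$, where $\beta$ maps $\mathbf F$-variables to $(2N+2)W$ and all other variables to $0$.*

*Proof.* We prove both implications for all subformulas and positions by induction. Every operator is monotone in its arguments, so it suffices to compare the positions $m$ over which a parameterized operator and its translation range. Note that if $(n,m]$ contains $j$ $\kappa$-positions, then $j\le\mathrm{cst}(n,m)\le jW$.

1.) If $\mathrm{cst}(n,m)\le\alpha(x)<k$, then $j<k$, so $[n,m)$ contains at most one tick. This settles $\mathbf F_{\le x}$. For $\mathbf G_{\le y}$, observe that $\mathrm{cst}(n,m)=0$ implies $\mathrm{cst}(n,m)\le\alpha(y)$.

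2.) If $[n,m)$ contains at most one tick, it contains at most $2N+1$ $\kappa$-positions. Hence $j\le 2N+2$ and $\mathrm{cst}(n,m)\le\beta(x)$, which settles $\mathbf F_{\le x}$. For $\mathbf G_{\le y}$ the two ranges coincide, since $\beta(y)=0$ by well-formedness. ∎

Now fix an arena $\mathcal A$ with largest cost $W$ and a formula $\varphi$. Let $\mathfrak A$ be a parity automaton with $d$ priorities that recognizes the words *violating* $\mathrm{rel}(\varphi)$.

The *product* $\mathcal A\times\mathfrak A$ has vertex set $V\times Q$ and initial vertex $(v_I,q_I)$. A vertex $(v,q)$ has the owner of $v$ and the priority of $q$. For each $(v,v')\in E$, it has

- a *plain edge* to $(v',q')$ for every $q'\in\delta(q,\ell(v))$, and
- a *tick edge* to $(v',q')$ for every $q'\in\delta(q,\ell(v)\cup\{t\})$.

A plain edge leaving $(v,q)$ is a *$\kappa$-edge* if $\kappa\in\ell(v)$. Paths record which kind of edge they use. Thus, an infinite path from the initial vertex consists of a play with some trace $w$, a set $T$ of ticks, and a run of $\mathfrak A$ on $w^T$. We call the path accepting or rejecting according to this run. Put

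$$N=d\cdot|V|\cdot|Q| .$$

The *clocked game* $\mathcal C$ is played on the product with a counter that starts at $0$. While the counter is below $N$, only plain edges are available, and each $\kappa$-edge increments it. When it equals $N$, only tick edges are available, and they reset it to $0$. Player 0 wins if the resulting path is rejecting. So $\mathcal C$ is a parity game with vertex set $V\times Q\times\{0,\dots,N\}$.

**Lemma 2.** *Assume that $\mathfrak A$ is deterministic or that $V_0=\emptyset$. If Player 0 wins $\mathcal C$, then she wins $(\mathcal A,\varphi)$ with respect to the valuation $\beta$ of Lemma 1.*

*Proof.* The counter does not depend on the automaton. Hence every play of $\mathcal A$, with trace $w$ say, determines a set $T$ of ticks, and intervals without ticks contain at most $N$ $\kappa$-positions. The lifts of this play to $\mathcal C$ correspond to the runs of $\mathfrak A$ on $w^T$.

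If $\mathfrak A$ is deterministic, then lifts are unique, and Player 0 can follow her winning strategy for $\mathcal C$ while playing in $\mathcal A$. If $V_0=\emptyset$, then she wins every play of $\mathcal C$. In both cases, every resulting play has only rejecting runs on $w^T$. Thus $w^T\models\mathrm{rel}(\varphi)$, and Lemma 1.2 applies. ∎

For the converse, the difficulty is that Player 0 may win with a valuation far larger than $N$. The clock is then too fast for Lemma 1.1 to apply to the real play, so we apply it to an imagined one.

**Lemma 3.** *If Player 0 wins $(\mathcal A,\varphi)$ with respect to some valuation, then she wins $\mathcal C$.*

*Proof.* Let $\sigma$ win with respect to $\alpha$, and let $k>\alpha(x)$ for all $\mathbf F$-variables $x$. A *$\sigma$-path* is a path from the initial vertex of the product whose projection to $\mathcal A$ is consistent with $\sigma$. It need not obey the counter.

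Deleting the tick edges cuts a path into *blocks*. The *weight* of a finite block is its number of $\kappa$-edges, capped at $k$. Its *profile* consists of its last vertex and its largest priority, so there are at most $N$ profiles. By Lemma 1.1,

$$\text{an infinite $\sigma$-path whose finite blocks all have weight $k$ is rejecting.}\tag{$*$}$$

While playing $\mathcal C$, Player 0 maintains a finite $\sigma$-path $g$, which at first is just the initial vertex. Each round has two steps.

1. *Exchange.* She considers all $\sigma$-paths that arise from $g$ by replacing its last block with one of the same profile and strictly larger weight. If there are any, she replaces $g$ by one where this weight is largest.
2. *Move.* If it is her turn, she takes an available edge that extends $g$ to a $\sigma$-path. There is one, since the sets $\delta(q,a)$ are non-empty. Otherwise, Player 1 takes an edge. In both cases, the edge is appended to $g$.

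Both steps preserve the following invariant: $g$ is a $\sigma$-path with as many blocks as the real play, and corresponding blocks have the same profile. In particular, the two paths end in the same vertex, as step 2 requires.

Each block is exchanged at most $k$ times, and never after the tick edge that ends it. Hence $g$ converges to an infinite $\sigma$-path $g_\infty$. If there are infinitely many ticks, then $g_\infty$ and the real play have the same largest priority in each block. If there are finitely many, then there are finitely many exchanges, and the two paths have a common suffix. In both cases, the real play is rejecting if $g_\infty$ is. By $(*)$, it remains to show that every finite block of $g_\infty$ has weight $k$.

Consider the rounds that begin with such a block being the last one of $g$. The part of $g$ before the block is the same in all of them. Therefore, *after step 1 the weight of the block depends only on its profile*: it is the largest weight of a block with this profile that continues that fixed part to a $\sigma$-path.

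By the rules of $\mathcal C$, a $\kappa$-edge is taken in $N$ of these rounds, and a tick edge in one further, final round. The weight never decreases, and every $\kappa$-edge increases it unless it is already $k$. If the final weight were below $k$, the weights after step 1 in these $N+1$ rounds would be pairwise distinct. Then so would be the profiles, but there are at most $N$ of them. ∎

## 4 Model Checking

A *transition system* $\mathcal S$ is an arena with $V_0=\emptyset$. It *satisfies* $\varphi$ with respect to $\alpha$ if all its traces do, that is, if Player 0 wins $(\mathcal S,\varphi)$ with respect to $\alpha$.

**Theorem 1** (Zimmermann [15]). *Deciding whether a finite transition system satisfies a well-formed cPLTL formula with respect to some valuation is PSpace-complete.*

*Proof.* Hardness follows from (F4) by giving all edges cost zero.

For membership, let $\mathfrak A$ be the Büchi automaton that (F1) provides for $\mathrm{rel}(\varphi)$. By Lemmas 2 and 3, the answer is negative if and only if $\mathcal C$ has an accepting play, that is, a reachable cycle through a vertex of priority $2$. As $N=2|V||Q|$, a vertex of $\mathcal C$ takes $O(\log|V|+|\varphi|)$ bits, and edges can be checked in polynomial time. So the cycle and a path to it can be guessed vertex by vertex in polynomial space. Savitch's theorem completes the proof. ∎

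The valuation in Lemma 2 also gives the upper bound of [15].

**Corollary 1.** *If $\mathcal S$ satisfies $\varphi$ with respect to some valuation, then it does so with respect to one bounded by $|V|\cdot W\cdot2^{O(|\varphi|)}$.*

**Remark.** For Theorem 1 alone, Lemma 3 has an even shorter proof. In an accepting play of $\mathcal C$, every finite block has $N>|V||Q|$ $\kappa$-edges. Two of them leave the same vertex of the product, so the block contains a cycle with a $\kappa$-edge. Repeating one such cycle $k$ times in every finite block gives an accepting path of the product. By Lemma 1.1, its trace violates $\varphi$ for every valuation that maps the $\mathbf F$-variables below $k$, and $k\ge1$ is arbitrary.

## 5 Infinite Games

For arbitrary arenas, only the automaton changes.

**Theorem 2** (Zimmermann [15]). *Given a finite arena $\mathcal A$ and a well-formed cPLTL formula $\varphi$, deciding whether Player 0 wins $(\mathcal A,\varphi)$ with respect to some valuation is 2ExpTime-complete. If she does, a finite-state winning strategy can be computed in doubly-exponential time.*

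*Proof.* Hardness again follows from (F4).

For membership, let $\mathfrak A$ be the deterministic automaton that (F2) provides for $\mathrm{rel}(\varphi)$. By Lemmas 2 and 3, it suffices to solve $\mathcal C$. This parity game has $|V|^2\cdot2^{2^{O(|\varphi|)}}$ vertices and $2^{O(|\varphi|)}$ priorities, so (F3) solves it in doubly-exponential time. If Player 0 wins, (F3) also returns a positional winning strategy. She follows it in $\mathcal A$ as in Lemma 2, keeping the current vertex of $\mathcal C$ as her memory. ∎

As before, Lemma 2 bounds the valuation.

**Corollary 2.** *If Player 0 wins $(\mathcal A,\varphi)$ with respect to some valuation, then she does so with respect to one bounded by $|V|\cdot W\cdot2^{2^{O(|\varphi|)}}$.*

## 6 Conclusion

Model checking and games for cPLTL reduce to the same product of an arena, an automaton for an LTL formula, and a counter. A single counting argument shows that one fixed period suffices. The gain is in the proof and not in the running time, since the counter roughly squares the size of the product.

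We have not treated the further results of [15] on dynamic logic, multiple cost functions, and optimal valuations. In particular, Lemma 3 does not carry over directly to several cost functions, because exchanging a block of one clock changes the blocks of the others.
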